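# Time-independent Isoperimetry and $W_\infty$ Contraction for SGLD in Non-convex Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, under dissipativity and smoothness alone, stochastic gradient Langevin dynamics (SGLD) satisfies a Gaussian isoperimetric inequality uniformly in time and forgets its initial condition exponentially fast in every Wasserstein distance, including $W_\infty$. The constants do not depend on the learning rate, the batch size or the sample size $n$. We deduce a time-independent $O(n^{-1})$ generalization bound, $O(n^{-2})$ stability in relative entropy, and differential privacy without gradient clipping. We then find the exact condition behind the isoperimetry and the contraction. For smooth losses, $W_\infty$ convergence and a log-Sobolev inequality for the stationary law are each equivalent to noise-free SGD halving large norms in a bounded number of steps. In particular, the biased limit of the unadjusted Langevin algorithm satisfies a log-Sobolev inequality whenever its smooth target does.

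## 1 Introduction

A basic question in learning theory is whether an iterative algorithm remains insensitive to individual data points when it is run for a long time. For non-convex losses, much of the progress concerns SGLD [24], whose Gaussian noise makes probabilistic tools available. Since Raginsky et al. [18], the standard assumptions have been smoothness and dissipativity, $\langle\nabla f(x,z),x\rangle\ge m\|x\|^2-b$.

Farghly and Rebeschini [11] gave the first time-independent generalization bounds in this setting. They identify the main obstacle: losses of quadratic growth are naturally controlled by the 2-Wasserstein distance, in which contraction is hard to prove. They work instead with a semimetric from [10] and obtain the rate $n^{-1}\eta^{-1/2}+\eta^{1/2}$, where $\eta$ is the learning rate. Futami and Fujisawa [12] obtained $n^{-1/2}$ without tuning $\eta$. Zhu et al. [25] obtained $n^{-1}$ for Lipschitz surrogate losses under the stronger *two-point* condition $\langle\nabla f(x,z)-\nabla f(y,z),x-y\rangle\ge m\|x-y\|^2-b$. For the diffusion, Harel et al. [14] proved a bound of order $(\beta/n)^{1/2}$ at inverse temperature $\beta$ that needs no mixing.

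The obstacle has also been studied for its own sake. Reflection coupling gives $W_1$ contraction under the two-point condition [9]. For $p>1$, contraction in $W_p$ was proved for superlinear drifts [23] and at high temperature [15]; see also [16]. A recent preprint [26] reaches all $p\le\infty$ and all temperatures for diffusions under a semiconvexity assumption. These theorems give contraction uniformly over all pairs of starting points. That conclusion is false for general dissipative losses (Remark 3.3), which may be non-convex at every scale.

A related question is whether the laws produced by the algorithm satisfy a log-Sobolev inequality (LSI). These laws have no closed form, and the chain is not reversible. Vempala and Wibisono [20] assume an LSI for the stationary law of the full-batch algorithm and verify it for strongly convex potentials. Monmarché and Wang [17] treat several classes of non-reversible diffusions. Dadi and Cevher [8] use a time-uniform LSI to prove stability, and obtain it from a criterion for Gaussian convolutions [7]. That criterion needs the noise of one step to dominate the tails of the iterate, which fails at small learning rates.

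### 1.1 Our contributions

We answer both questions for the discrete-time mini-batch algorithm under dissipativity and smoothness. Theorem 3.1 gives time-independent Gaussian isoperimetry, which is stronger than an LSI, and contraction in $W_\infty$. Theorem 3.2 turns these into stability bounds for the probability of every event.

Theorem 4.1 replaces dissipativity by a necessary and sufficient condition that involves only the noise-free algorithm. For reversible diffusions, LSIs have been characterized by Lyapunov conditions [6]. We know of no such characterization for SGLD.

| Paper | Assumptions | Generalization | Contraction |
|---|---|---|---|
| [11] | D, S | $O(n^{-1}\eta^{-1/2}+\eta^{1/2})$ | weighted $W_1$ |
| [12] | D, S | $O(n^{-1/2})$ | – |
| [25] | two-point D, S | $O(n^{-1})$, surrogate loss | weighted total variation |
| [26] | semiconvexity, continuous time | – | $W_p$, $p\le\infty$ |
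| **Present work** | D, S | $O(n^{-1})$ | $W_p$, $p\le\infty$ |

*Table 1: Time-independent results. D means dissipative and S means smooth.*

The main new step is the proof of isoperimetry. Wang [21] showed that a Harnack inequality and Gaussian tails imply an LSI, provided the tails are strong enough relative to the negative curvature. Dissipative losses can miss this threshold by an arbitrary factor. We show that, over a horizon of order $m^{-1}\log(2M/m)$, with $M$ the smoothness constant, a Harnack inequality holds whose dependence on the starting point is weak enough for the available tails to absorb. It also compares different mini-batch sequences, which lets us average over them. We borrow coupling by change of measure from [2, 1] and the use of the Gaussian quantile function from [4].

## 2 Background and notation

### 2.1 Stability and generalization

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from $P$. Put
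$$\operatorname{gen}(x)=\mathbb E_{Z\sim P}f(x,Z)-\frac1n\sum_{i=1}^nf(x,z_i).$$
We write $S\cong\widehat S$ if two data sets differ in one entry.

**Proposition 2.1** ([13], Theorem 2.2). *If an algorithm $\mathcal A$ satisfies $\mathbb Ef(\mathcal A(S),z)-\mathbb Ef(\mathcal A(\widehat S),z)\le\varepsilon$ for all $z$ and all $S\cong\widehat S$, then $|\mathbb E\operatorname{gen}(\mathcal A(S))|\le\varepsilon$.*

### 2.2 Stochastic gradient Langevin dynamics

Let $F_S(x,B)=|B|^{-1}\sum_{i\in B}f(x,z_i)$. SGLD is the recursion
$$x_{t+1}=x_t-\eta\nabla F_S(x_t,B_{t+1})+\sqrt{2\eta/\beta}\,\xi_{t+1}.$$
The $B_t$ are uniform subsets of $[n]$ of size $k\le n$, the $\xi_t$ are standard Gaussian, and all are independent of each other and of $x_0$. We write $R$ for the Markov kernel, and $\widehat R$ when $S$ is replaced by $\widehat S$.

### 2.3 Wasserstein distance and isoperimetry

For $1\le p\le\infty$, $W_p(\mu,\nu)$ is the least $L^p$ norm of $\|X-Y\|$ over couplings of $\mu$ and $\nu$. Thus $W_p\le W_\infty$. Let $A^r=\{x:\operatorname{dist}(x,A)\le r\}$.

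Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. Then $I(a)=I(1-a)$, and $I(a)$ is within absolute constant factors of $a\sqrt{\log(1/a)}$ on $(0,\frac12]$. We say that $\mu$ satisfies

- $\mathrm{Iso}(\gamma)$ if $\mu(A^r)\ge\Phi(\Phi^{-1}(\mu(A))+r/\gamma)$ for all Borel $A$ and $r>0$;
- $\mathrm{LSI}(\gamma)$ if $\mathrm{KL}(\nu\|\mu)\le\frac{\gamma^2}2\int\|\nabla\log\frac{d\nu}{d\mu}\|^2d\nu$ whenever $d\nu/d\mu$ is positive and locally Lipschitz.

We use the following known facts. For (F2)–(F4) see [3, 4].

**(F1)** $W_\infty(\mu,\nu)\le r$ if and only if $\mu(A)\le\nu(A^r)$ for all Borel $A$ [19].

**(F2)** A $\gamma$-Lipschitz image of a standard Gaussian satisfies $\mathrm{Iso}(\gamma)$. The property $\mathrm{Iso}(\gamma)$ passes to weak limits. It is equivalent to $\mu^+(A)\ge I(\mu(A))/\gamma$ for all Borel $A$, where $\mu^+(A)=\liminf_{r\downarrow0}(\mu(A^r)-\mu(A))/r$.

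**(F3)** $\mathrm{Iso}(\gamma)$ implies $\mathrm{LSI}(\gamma)$. The latter implies $W_2(\nu,\mu)^2\le2\gamma^2\mathrm{KL}(\nu\|\mu)$, and $\int e^{c\|x\|^2}d\mu<\infty$ for some $c>0$.

**(F4)** $\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^\varphi d\mu$.

**(F5)** ([5], Theorem 2.1.) Let $\mu$ be absolutely continuous and satisfy $\mathrm{LSI}(\gamma)$. For bounded measurable $\varphi$, put $\mathsf Q_s\varphi(x)=\inf_y\{\varphi(y)+\|x-y\|^2/(2s)\}$. Then $\|e^{\mathsf Q_s\varphi}\|_{L^{q+s/\gamma^2}(\mu)}\le\|e^\varphi\|_{L^q(\mu)}$ for all $q,s>0$.

## 3 The dissipative setting

**Assumption 3.1.** For all $x$ and $z$, $\langle\nabla f(x,z),x\rangle\ge m\|x\|^2-b$, where $m,b>0$.

**Assumption 3.2.** For all $z$, the gradient $\nabla f(\cdot,z)$ is $M$-Lipschitz.

Put $\kappa=M/m\ge1$ and $D=d+\beta b$. The letters $c,C$ denote positive absolute constants, and $\Gamma$ denotes a quantity of the form
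$$\Gamma=\exp\{C\kappa(D+\log2\kappa)\}.$$
Their values may change from line to line. Let $t_r=C\log(2\kappa+\beta Mr^2)/(m\eta)$.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\eta\le m/(4M^2)$.*

*(i) SGLD has a unique stationary law $\pi$. The inequality $\mathrm{Iso}(\Gamma/\sqrt{\beta m})$ holds for $\pi$, for $\delta_0R^t$ at every $t$, and for $\delta_xR^t$ at every $t\ge t_{\|x\|}$.*

*(ii) For all $x,y$ and $t$,*
$$W_\infty(\delta_xR^t,\delta_yR^t)\le\Gamma e^{-m\eta t/\Gamma}(\|x\|+\|y\|).\tag{1}$$
*If $\|x\|,\|y\|\le r$ and $t\ge t_r$, then also*
$$W_\infty(\delta_xR^t,\delta_yR^t)\le\Gamma e^{-m\eta t/\Gamma}\|x-y\|.\tag{2}$$

For stability we need a Gaussian moment of the initial law, as in [18]. This is stronger than the fourth moment assumed in [11]. Whenever the integral below is finite, the bound can be arranged by increasing $b$.

**Assumption 3.3.** The initial law $\mu_0$ does not depend on the data, and $\int e^{\beta m\|x\|^2/8}d\mu_0\le e^{D/2}$.

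**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold and $\eta\le m/(4M^2)$. For any $t$ and $S\cong\widehat S$, put $\mu=\mu_0R^t$, $\widehat\mu=\mu_0\widehat R^t$ and $\theta=C\kappa^2\sqrt{m\eta}/k$.*

*(i) The generalization error satisfies*
$$|\mathbb E\operatorname{gen}(x_t)|\le\frac{\Gamma}{\beta n}\min\{1,\sqrt{m\eta t}\}.$$

*(ii) For every Borel $A$ with $\mu(A)>0$,*
$$\Big|\log\frac{\widehat\mu(A)}{\mu(A)}\Big|\le\frac\Gamma n\,\mu(A)^{-\theta}\log\frac e{\mu(A)}.$$
*Hence, for each $\delta\in(0,1)$, releasing $x_t$ is $(\varepsilon,\delta)$-differentially private with $\varepsilon=\Gamma\delta^{-\theta}\log(e/\delta)/n$.*

*(iii) If $\theta\le\frac14$, then $\mathrm{KL}(\widehat\mu\|\mu)\le\Gamma/n^2$. If moreover $t\ge t_0$ or $\mu_0=\delta_0$, then $W_2(\widehat\mu,\mu)\le\Gamma/(n\sqrt{\beta m})$.*

The condition $\theta\le\frac14$ holds at every admissible learning rate once $k\ge C\kappa$. The bounds remain finite as $\eta\to0$ and include the case $k=n$.

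**Remark 3.3.** The waiting time in (2) cannot be removed, even for $W_1$. In polar coordinates on $\mathbb R^2$, take $f(x)=\|x\|^2(1+\frac12\cos4\vartheta)$. This loss has a Lipschitz gradient and satisfies $\langle\nabla f,x\rangle=2f\ge\|x\|^2$. Its Hessian on the positive first axis is $\operatorname{diag}(3,-5)$. Run two chains from $re_1$ and $re_1+e_2$ with the same noise. For fixed $t$, their difference is bounded and tends to $(1+5\eta)^te_2$ as $r\to\infty$. Comparing means gives
$$\sup_{x\ne y}\frac{W_1(\delta_xR^t,\delta_yR^t)}{\|x-y\|}\ge(1+5\eta)^t.$$

### 3.1 Methodology

Multiply the iterates by $\sqrt{\beta m}$ and put $h=m\eta$. Given the mini-batches, SGLD becomes
$$x_{s+1}=T_s(x_s)+\sqrt{2h}\,\xi_{s+1},\qquad T_s=\mathrm{id}+hv_s,\tag{3}$$
with $\kappa$-Lipschitz drifts $v_s$. We work in these units for the rest of the section. The proof of Theorem 3.1 uses only the following property.

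**Definition 3.4.** Let $\kappa,D\ge1$ and $0<h\le2/\kappa$. A family $\mathcal V$ of vector fields is *confining* if every $v\in\mathcal V$ is $\kappa$-Lipschitz with $\|v(0)\|\le\kappa\sqrt D$, and every chain (3) with drifts in $\mathcal V$ and $x_0=x$ satisfies
$$\mathbb Ee^{\|x_t\|^2/8}\le\exp\{(\kappa e^{-ht}\|x\|^2+3D)/8\}\quad\text{for all }t.\tag{4}$$

Call a law *settled* if the integral of $e^{\|x\|^2/8}$ is at most $e^{D/2}$. By Jensen's inequality, its second moment is then at most $4D$.

**Lemma 3.5.** *Let $h\le1/(4\kappa^2)$. The convex family of all $\kappa$-Lipschitz fields with $\langle v(x),x\rangle\le-\|x\|^2+\beta b$ is confining. A step of (3) with such a drift maps settled laws to settled laws.*

This family contains the rescaled drifts of SGLD. From now on, fix any confining family and put $N_1=\lceil1/(h\kappa)\rceil$, so that $1/\kappa\le hN_1\le3/\kappa$.

**Lemma 3.6** (Harnack inequality). *Let $\mu,\tilde\mu$ be the laws at time $t\ge1$ of two chains (3), with possibly different drift sequences. If $t<N_1$, assume that their initial laws agree. Suppose $K\ge D$ and both chains satisfy $\mathbb Ee^{\|x_j\|^2/8}\le e^{K/8}$ for $(t-N_1)_+\le j\le t$. Then, for every probability measure $\nu$,*
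$$\mathrm{KL}(\nu\|\tilde\mu)\le C\kappa\big(\mathrm{KL}(\nu\|\mu)+K\big).$$

The two lemmas are proved in Appendices A and B.

For chains started at points $x,\tilde x$, (4) allows $K=3D+e^3\kappa e^{-ht}(\|x\|^2+\|\tilde x\|^2)$. Fix $\alpha=C_0\kappa\ge1$ and $N_2=\lceil C_1\log(2\kappa)/h\rceil\ge N_1$, with $C_0,C_1$ large absolute constants. The laws after $N_2$ steps then satisfy
$$\mathrm{KL}(\nu\|\tilde\mu)\le\alpha\big(\mathrm{KL}(\nu\|\mu)+D\big)+\frac{\|x\|^2+\|\tilde x\|^2}{16}.\tag{5}$$
If $x=\tilde x=0$, this holds after any positive number of steps. What matters is that the coefficient $1/16$ is smaller than the tail exponent $1/8$.

To compare probabilities of a set we take $\nu=\mu(\cdot\mid A)$. Then $\mathrm{KL}(\nu\|\mu)=\log(1/\mu(A))$ and $\mathrm{KL}(\nu\|\tilde\mu)\ge\log(1/\tilde\mu(A))$.

**Proposition 3.7.** *Let the starting point and the drifts be random and independent of the noise. Suppose that either $x_0$ has a settled law and $t=N_2$, or $x_0=0$ and $1\le t\le N_2$. Then the law of $x_t$ satisfies $\mathrm{Iso}(\Gamma_0)$, for a fixed $\Gamma_0\ge\max\{1,\sqrt{2hN_2}\}$ of the form $\Gamma$.*

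*Proof.* Write $\omega$ for the starting point together with the drifts. Let $\mu_\omega$ be the conditional law of $x_t$, and let $\mu=\mathbb E\mu_\omega$. Given $\omega$, the point $x_t$ is a Lipschitz function of $(\xi_1,\dots,\xi_t)$, with constant at most
$$\Lambda=\sqrt{2hN_2}\,e^{\kappa hN_2}\le(2\kappa)^{C\kappa}.$$
Fix $A$ and put $g=\mu_\omega(A)$. By (F2) and Fatou's lemma, $\mu^+(A)\ge\mathbb EI(g)/\Lambda$. It remains to prove
$$\mathbb EI(g)\ge e^{-C\kappa D}I(\mu(A)).\tag{6}$$
This inequality is unchanged on replacing $A$ by $A^c$. We may therefore assume $\mu(A)=e^{-\ell}\in(0,\frac12]$.

Let $\mathcal G=\{\|x_0\|^2\le8\ell+10D\}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le e^{-\ell-3D/4}\le\mu(A)/2$. Hence
$$\mathbb E[g\mathbf 1_{\mathcal G}]\ge\mu(A)/2.\tag{7}$$

*Case $\ell\ge8\alpha D$.* Apply (5) with $\nu=\mu_\omega(\cdot\mid A)$ and average over the second chain. By convexity of relative entropy,
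$$\ell\le\alpha\big(\log(1/g)+D\big)+\|x_0\|^2/16+D/4.$$
On $\mathcal G$ this gives
$$\log(1/g)\ge\frac{\ell}{2\alpha}-2D\ge\frac\ell{4\alpha}\ge2.$$
So $I(g)\ge cg\sqrt{\ell/\alpha}$ on $\mathcal G$, and (7) yields (6).

*Case $\ell<8\alpha D$.* We have $\mathbb P(g>\frac34)\le\frac23$ and $\mathbb P(\|x_0\|^2>16D)\le\frac14$. So some $\omega'$ has $\mu_{\omega'}(A^c)\ge\frac14$ and $\|x_0'\|^2\le16D$. Apply (5) with $\nu=\mu_{\omega'}(\cdot\mid A^c)$. For $\omega\in\mathcal G$,
$$\log\frac1{1-g}\le\alpha(\log4+D)+D+\frac\ell2+\frac{5D}8\le9\alpha D.$$
Thus $I(g)\ge cg(1-g)\ge cge^{-9\alpha D}$ on $\mathcal G$. Since $I(\mu(A))\le C\mu(A)\sqrt{\alpha D}$, (7) again yields (6). ∎

To pass from isoperimetry to contraction, we condition the chain on its endpoint and measure how far back the conditioning is felt.

Fix a drift sequence, an initial law, a horizon $t\ge1$ and a Borel set $A$ of positive Lebesgue measure. Let $\mu_s$ be the law of $x_s$. Let $Q$ be the path law conditioned on $x_t\in A$, with marginals $Q_s$. Define
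$$g_s(x)=\mathbb P(x_t\in A\mid x_s=x),\qquad\bar g_s(y)=\mathbb Eg_{s+1}(y+\sqrt{2h}\,\xi).$$
For $s<t$, the function $\bar g_s$ is smooth and positive, and $g_s=\bar g_s\circ T_s$. Put
$$\ell=\log\frac1{\mu_t(A)},\qquad H_s=\mathrm{KL}(Q_s\|\mu_s),\qquad J_s=\mathbb E_Q\|\nabla\log\bar g_s(T_sx_s)\|^2.$$

**Lemma 3.8.** *The sequence $H_s$ is non-decreasing, $H_t=\ell$, and the following hold.*

*(a) For $s<t$ and $N=\min\{N_1,t-s\}$, we have $J_s\le e^2H_{s+N}/(hN)$.*

*(b) If $1\le s<t$ and $\mu_s$ satisfies $\mathrm{LSI}(\Gamma_0)$, then $H_s\le e^{-h/(9\Gamma_0^2)}H_{s+1}$.*

*(c) If $s+N_2\le t$ and $\int e^{\|x\|^2/8}d\mu_s\le e^{D'/2}$ with $D'\ge D$, then $H_s\le(1-\frac1{2\alpha})H_{s+N_2}+2D'$.*

The proof is in Appendix C.

*Proof of Theorem 3.1.* **Isoperimetry at finite times.** Start from $x$. If $t\ge N_2$ and $\kappa e^{-h(t-N_2)}\|x\|^2\le D$, then (4) shows that $x_{t-N_2}$ is settled. Proposition 3.7 then gives $\mathrm{Iso}(\Gamma_0)$ at time $t$, whether the mini-batches are fixed or random. It also covers $x=0$ with $1\le t<N_2$, and $t=0$ is trivial.

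**A gradient bound.** Fix the mini-batches and put $\tau=ht$. If $t<4N_2$, using the same noise gives
$$W_\infty\le e^{\kappa\tau}\|x-y\|\le(2\kappa)^{C\kappa}\|x-y\|,$$
which implies (1) and (2). So assume $t\ge4N_2$.

Let $A$ and $A^c$ both have positive Lebesgue measure. Put $u=\Phi^{-1}\circ g_0$ and $\rho(x)^2=\kappa e^{-\tau/4}\|x\|^2$. We claim that the local Lipschitz constant of $u$ satisfies
$$|\nabla u|(x)\le C\sqrt\kappa\,e^{-\tau/\Gamma}+C\kappa\frac{\rho(x)}{|u(x)|}\mathbf 1\{\rho(x)^2>D\}.\tag{8}$$

Replacing $A$ by $A^c$ changes the sign of $u$, so assume $g_0(x)\le\frac12$. Apply Lemma 3.8 to the chain started at $x$, and let $s_1=\lceil t/2\rceil$. There are two cases.

- If $\rho(x)^2\le D$, then $\mu_s$ is settled for $s\ge t/4$ and so satisfies $\mathrm{LSI}(\Gamma_0)$ for $s\ge s_1$. We apply part (b) $t-s_1\ge t/3$ times.
- Otherwise, part (c) applies with $D'=\rho(x)^2$ from time $s_1$ onwards. We apply it $\lfloor(t-s_1)/N_2\rfloor\ge t/(6N_2)$ times.

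In both cases,
$$H_{N_1}\le H_{s_1}\le e^{-\tau/\Gamma}\ell+4\alpha\rho(x)^2\mathbf 1\{\rho(x)^2>D\}.$$
Since $T_0$ is 3-Lipschitz, part (a) gives $|\nabla\log g_0|^2(x)\le9J_0\le C\kappa H_{N_1}$. At $x$ we also have
$$|\nabla u|=\frac{|\nabla g_0|}{I(g_0)}\le\frac{C|\nabla\log g_0|}{\sqrt\ell},\qquad\ell\ge\frac{u^2}2.$$
This proves (8).

**Contraction.** Under the conditions of (2), $\rho^2\le D$ on the segment from $x$ to $y$. Hence
$$|u(x)-u(y)|\le\delta:=C\sqrt\kappa\,e^{-\tau/\Gamma}\|x-y\|.$$
The law of the chain started at $y$ satisfies $\mathrm{Iso}(\Gamma_0)$, so
$$\mathbb P_x(x_t\in A)\le\Phi(u(y)+\delta)\le\mathbb P_y(x_t\in A^{\Gamma_0\delta}).$$
The outer inequality is trivial when $A$ or $A^c$ is Lebesgue null. By (F1), $W_\infty\le\Gamma_0\delta$.

For (1), take $x\neq0$ and put $a=e^{-\tau/16}\|x\|$. On the segment from $0$ to $x$, (8) bounds the slope of $u$ by $C\kappa^{3/2}e^{-\tau/\Gamma}$ wherever $|u|\ge a$. The function $\operatorname{sign}(u)(|u|-a)_+$ therefore obeys this slope bound along the whole segment. It differs from $u$ by at most $a$, so
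$$|u(x)-u(0)|\le2a+C\kappa^{3/2}e^{-\tau/\Gamma}\|x\|.$$
The law of the chain started at $0$ satisfies $\mathrm{Iso}(\Gamma_0)$. As before, (F1) gives (1) for $y=0$, and the triangle inequality gives it for all $y$. Averaging the couplings over the mini-batches proves (ii).

**The stationary law.** The kernel $R$ is Feller, so (4) and the Krylov–Bogolyubov argument give a stationary law $\pi$ with finite first moment. Integrating (1) against $\pi(dy)$ shows that $\delta_xR^t\to\pi$ in $W_1$ for every $x$. Thus $\pi$ is unique, and it satisfies $\mathrm{Iso}(\Gamma_0)$ by (F2). ∎

Theorem 3.2 follows by using Lemma 3.8 to bound the effect of changing a single mini-batch. We give the proof in Appendix D.

**Remark 3.9.** The finite-time statements of Theorem 3.1 hold for any mini-batch schedule that is independent of the noise, and they pass to weak limits. Refining the time step therefore gives them for the Langevin diffusion and for the continuous-time algorithm of [11].

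## 4 The general smooth setting

We now drop dissipativity. Say that SGD is *stable at infinity* if there are $N\in\mathbb N$ and $r_0<\infty$ such that, for every starting point and every choice of mini-batches of size $k$, the noise-free iterates $\bar x_{j+1}=\bar x_j-\eta\nabla F_S(\bar x_j,B_{j+1})$ satisfy
$$\|\bar x_N\|\le\tfrac12\|\bar x_0\|+r_0.$$

**Theorem 4.1.** *Suppose Assumption 3.2 holds. Fix $S$, $k$, $\beta$ and $\eta\le2/M$. The following are equivalent.*

*(a) SGD is stable at infinity.*

*(b) SGLD has a stationary law that satisfies $\mathrm{Iso}(\gamma)$ for some $\gamma$.*

*(c) SGLD has a stationary law that satisfies $\mathrm{LSI}(\gamma)$ for some $\gamma$.*

*(d) For some $K$, we have $W_\infty(\delta_xR^t,\delta_yR^t)\le Ke^{-\eta t/K}(\|x\|+\|y\|)$ for all $x,y,t$.*

*Under (a), all conclusions of Theorem 3.1 hold for suitable $m$ and $D$. These depend only on $d,\beta,M$ and upper bounds for $\eta N$, $r_0$ and $G=\max_B\|\nabla F_S(0,B)\|$.*

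Condition (a) does not involve $\beta$. Each of (b)–(d) therefore holds at every temperature or at none.

The theorem also shows that the assumption made in [20] on the biased limit follows from the assumptions made there on the target.

**Corollary 4.2.** *Let $F$ have an $M$-Lipschitz gradient, and suppose the probability measure proportional to $e^{-\beta F}$ satisfies an LSI. For every $\eta<2/M$, the stationary law of the full-batch algorithm for $F$ satisfies Gaussian isoperimetry, and hence an LSI. The constant is bounded uniformly over $\eta\le1/M$.*

### 4.1 Methodology

Sufficiency reduces to the next lemma, which is proved in Appendix A. For necessity, we show that an LSI makes $R$ hypercontractive and then test this on balls far from the origin.

**Lemma 4.3.** *Under (a), the rescaled mini-batch drifts form a confining family for some $m$ and $D$ with the dependence stated in Theorem 4.1.*

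*Proof of Theorem 4.1.* Lemma 4.3 and the proof of Theorem 3.1 show that (a) implies (b), (d) and the final assertion. By (F3), (b) implies (c).

For the converses, let $y$ be the image of $x$ under $N$ noise-free steps with some choice of mini-batches. With a probability $p_N>0$, SGLD draws exactly these mini-batches and all $N$ noise vectors have norm at most one. Each step is 3-Lipschitz. Hence there is $r_N$ such that
$$R^N\big(x',\mathbb B(y,r_N)\big)\ge p_N\quad\text{for all }x'\in\mathbb B(x,1),\tag{9}$$
where $\mathbb B$ denotes a closed ball. Neither $p_N$ nor $r_N$ depends on $x$ or on the mini-batches.

**(d) implies (a).** Choose $N$ with $Ke^{-\eta N/K}\le\frac12$, and then $r'$ with $R^N(0,\mathbb B(0,r'))>1-p_N$. By (9), every coupling of $\delta_xR^N$ and $\delta_0R^N$ gives positive mass to $\mathbb B(y,r_N)\times\mathbb B(0,r')$. Hence $\|y\|\le\frac12\|x\|+r_N+r'$.

**(c) implies (a).** Let $\pi$ be stationary and satisfy $\mathrm{LSI}(\gamma)$. Put $\sigma^2=2\eta/\beta$. Let $q>1$ and let $g$ be bounded between positive constants. Hölder's inequality for a Gaussian shift gives
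$$\mathbb Eg(a+\sigma\xi)\le\big(\mathbb Eg^q(a'+\sigma\xi)\big)^{1/q}\exp\frac{\|a-a'\|^2}{2\sigma^2(q-1)}.$$
Apply this to each mini-batch and average using Jensen's inequality. With $s=\sigma^2(q-1)/9$,
$$Rg(x)\le\big(Rg^q(x')\big)^{1/q}e^{\|x-x'\|^2/(2s)}\quad\text{for all }x,x'.$$
That is, $Rg\le e^{\mathsf Q_s\varphi}$ for $\varphi=q^{-1}\log Rg^q$. By (F5) and stationarity, $\|Rg\|_{q+s/\gamma^2}\le\|g\|_q$, with norms taken under $\pi$. Iterating from $q=2$ gives
$$\|R^Ng\|_{q_N}\le\|g\|_2,\qquad q_N=1+\Big(1+\frac{\sigma^2}{9\gamma^2}\Big)^N\to\infty.$$
This extends to indicator functions by approximation. Together with (9), it gives
$$p_N\,\pi(\mathbb B(x,1))^{1/q_N}\le\pi(\mathbb B(y,r_N))^{1/2}.$$

There is a constant $K_1$, independent of $N$, such that
$$\pi(\mathbb B(x,1))\ge e^{-K_1(1+\|x\|^2)},\qquad\pi(\|\cdot\|\ge r)\le K_1e^{-r^2/K_1}.$$
The first bound holds because $\pi=\pi R$ is a Gaussian convolution, and the second follows from (F3). Therefore
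$$(\|y\|-r_N)_+^2\le\frac{2K_1^2}{q_N}\|x\|^2+K'_N$$
for a finite $K'_N$ that does not depend on $x$ or the mini-batches. Choosing $N$ with $q_N\ge8K_1^2$ proves (a). ∎

*Proof of Corollary 4.2.* Test the LSI with $\nu=\mathcal N(x,I_d)$. By smoothness, the relative entropy is $\beta F(x)+O(1)$, uniformly in $x$. The relative Fisher information is
$$\mathbb E\|\beta\nabla F(x+\xi)-\xi\|^2\le2\beta^2\|\nabla F(x)\|^2+O(1).$$
By (F3) and (F4), the relative entropy is also at least a positive multiple of $\|x\|^2$, minus a constant. So $F$ attains its minimum, which we normalize to zero. For some $K$,
$$F\le K(1+\|\nabla F\|^2),\qquad\|x\|^2\le K(1+F),\qquad F\le K(1+\|x\|^2).$$
Put $\eta'=\eta(1-\eta M/2)>0$ and enlarge $K$ so that $K\ge\eta'$. The descent inequality gives
$$F(\bar x_{j+1})\le F(\bar x_j)-\eta'\|\nabla F(\bar x_j)\|^2\le(1-\eta'/K)F(\bar x_j)+\eta'.$$
Hence
$$\|\bar x_N\|^2\le K^2e^{-\eta'N/K}(1+\|\bar x_0\|^2)+K+K^2.$$
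This proves (a). For $\eta\le1/M$ we have $\eta'\ge\eta/2$, so $\eta N$ and $r_0$ can be bounded independently of $\eta$. ∎

## 5 Conclusion

Dissipativity and smoothness suffice for SGLD to satisfy Gaussian isoperimetry at all times and to contract in $W_\infty$ after a logarithmic waiting time. This removes the obstacle identified in [11] and gives stability bounds at the rate $n^{-1}$, with no discretization term. For smooth losses, the underlying condition is exactly the stability of noise-free SGD at infinity.

Our constants are exponential in $\kappa(d+\beta b+\log2\kappa)$, so the generalization and privacy bounds are informative only for large $n$. Metastability forces some exponential dependence in Theorem 3.1, but we do not claim that our exponent is optimal. Corollary 4.2 does not show that the target and the biased limit have comparable LSI constants. Finally, the proofs require the injected noise to be Gaussian and non-degenerate.

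## A Moment estimates

*Proof of Lemma 3.5.* Test the drift condition at the point of norm $r=\sqrt{\beta b}$ in the direction of $v(0)$. This gives $r\|v(0)\|-\kappa r^2\le0$, so $\|v(0)\|\le\kappa\sqrt{\beta b}$. Hence $\|v(x)\|^2\le2\kappa^2(\|x\|^2+\beta b)$, and
$$\|x+hv(x)\|^2\le(1-\tfrac32h)\|x\|^2+\tfrac52h\beta b.$$
For $0\le a\le\frac18$,
$$\mathbb Ee^{a\|y+\sqrt{2h}\xi\|^2}=(1-4ah)^{-d/2}\exp\frac{a\|y\|^2}{1-4ah}.$$
We have $4ah\le h/2\le\frac18$ and $(1-\frac32h)/(1-\frac12h)\le1-h$. Therefore
$$\mathbb E\big[e^{a\|x_{s+1}\|^2}\mid x_s\big]\le\exp\{a((1-h)\|x_s\|^2+3hD)\}.\tag{10}$$
Iterating with $a=(1-h)^j/8$ proves (4). If $x_s$ is settled, then (10) and Jensen's inequality give
$$\mathbb Ee^{\|x_{s+1}\|^2/8}\le e^{(1-h)D/2+3hD/8}\le e^{D/2}.\qquad∎$$

*Proof of Lemma 4.3.* We use the original units. Let $\tau_0\ge\eta N$ and split time into blocks of $N$ steps.

By Grönwall's inequality, during block $i$ the distance between SGLD and the noise-free iterates from the same starting point is at most
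$$\zeta_i=e^{M\tau_0}\max_{j\le N}\Big\|\sqrt{2\eta/\beta}\sum_{l=1}^j\xi_{iN+l}\Big\|.$$
By comparison with the running maximum of a Brownian motion, the sub-Gaussian norm [22] of $\zeta_i$ is bounded in terms of $d,\beta,M,\tau_0$. For $j\le N$,
$$\|x_{(i+1)N}\|\le\tfrac12\|x_{iN}\|+r_0+\zeta_i,\qquad\|x_{iN+j}\|\le e^{M\tau_0}(\|x_{iN}\|+\tau_0G)+\zeta_i.$$
Sum the geometric series and use the triangle inequality for the sub-Gaussian norm. This gives
$$\|x_t\|\le2e^{M\tau_0}2^{-\eta t/\tau_0}\|x_0\|+Z_t,\qquad\mathbb Ee^{Z_t^2/K^2}\le2,$$
where $K$ depends only on $d,\beta,M,\tau_0,r_0,G$. Choose
$$m=\min\Big\{\frac1{\tau_0},\ \frac{M}{8e^{2M\tau_0}},\ \frac4{\beta K^2}\Big\},\qquad D=\max\Big\{2,\ \frac{\beta mG^2}{M^2}\Big\}.$$
With $\kappa=M/m$ and $h=m\eta$,
$$\beta m\|x_t\|^2\le\kappa e^{-ht}\beta m\|x_0\|^2+8Z_t^2/K^2.$$
Since $2\le e^{3D/8}$, this gives (4). Finally, $h\kappa=\eta M\le2$, and the rescaled drifts satisfy $\|v(0)\|\le\sqrt{\beta/m}\,G\le\kappa\sqrt D$. ∎

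## B The Harnack inequality

*Proof of Lemma 3.6.* Write $\mathcal N_a=\mathcal N(a,2hI_d)$. Applying (F4) to $\log(d\mathcal N_a/d\mathcal N_{a'})$ gives, for any law $q$,
$$\mathrm{KL}(q\|\mathcal N_{a'})\le2\,\mathrm{KL}(q\|\mathcal N_a)+\frac{\|a-a'\|^2}{2h}.\tag{11}$$

Assume $\ell=\mathrm{KL}(\nu\|\mu)<\infty$. Let $Q$ be the path law of the first chain, reweighted by $(d\nu/d\mu)(x_t)$. Its endpoint has law $\nu$, and its entropy relative to the original path law is $\ell$. Let $q_j$ be the conditional law of $x_{j+1}$ given the past under $Q$. The chain rule and (F4) give
$$\mathrm{KL}(Q_0\|\mu_0)+\sum_{j<t}\mathbb E_Q\mathrm{KL}(q_j\|\mathcal N_{T_jx_j})=\ell,\qquad\mathbb E_Q\|x_j\|^2\le8\ell+K,\tag{12}$$
the latter for $(t-N_1)_+\le j\le t$.

Suppose first that $t\ge N_1$, and put $s=t-N_1$. Draw $\tilde x_s$ from the second chain, independently of the path $(x_j)\sim Q$. Set
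$$\Delta=\tilde x_s-x_s,\qquad y_j=x_j+\frac{t-j}{N_1}\Delta\quad(s\le j\le t).$$
Then $y_s=\tilde x_s$ and $y_t=x_t\sim\nu$.

We compare the law of $(x_0,\dots,x_s,y_s,\dots,y_t)$ with a reference law. The reference law has the same marginal for $(x_0,\dots,x_s,y_s)$, and afterwards $y$ follows the second chain, whose drifts we call $\tilde v_j$. Under it, $y_t\sim\tilde\mu$. In the $x$ coordinates, its $j$-th transition is Gaussian with mean
$$a_j'=x_j+h\tilde v_j(y_j)+\Delta/N_1.$$
Data processing, the chain rule, (11) and (12) now give
$$\mathrm{KL}(\nu\|\tilde\mu)\le\sum_{j=s}^{t-1}\mathbb E\,\mathrm{KL}(q_j\|\mathcal N_{a'_j})\le2\ell+\frac h2\sum_{j=s}^{t-1}\mathbb E\Big\|\tilde v_j(y_j)-v_j(x_j)+\frac\Delta{hN_1}\Big\|^2.$$
The norm in the last sum is at most $C\kappa(\|x_j\|+\|x_s\|+\|\tilde x_s\|+\sqrt D)$. By (12) and $\mathbb E\|\tilde x_s\|^2\le K$, its second moment is at most $C\kappa^2(\ell+K)$. Since $hN_1\le3/\kappa$, the result follows.

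If $t<N_1$, compare $Q$ directly with the path law of the second chain. The initial laws agree, so the same final bound holds with $s=0$ and $\Delta=0$. ∎

## C Entropy of the conditioned chain

*Proof of Lemma 3.8.* We have $dQ_s/d\mu_s=g_s/\mu_t(A)$. For $s<s'$, let $P_x$ be the law of $x_{s'}$ given $x_s=x$, and let $\nu_x$ be the same conditional law under $Q$. Then $d\nu_x/dP_x=g_{s'}/g_s(x)$, so
$$H_{s'}-H_s=\mathbb E_Q\log\frac{g_{s'}(x_{s'})}{g_s(x_s)}=\mathbb E_Q\mathrm{KL}(\nu_{x_s}\|P_{x_s}).\tag{13}$$
This proves monotonicity. The identity $H_t=\ell$ is immediate.

For $s'=s+1$, the mean of $\nu_x$ is $T_sx+2h\nabla\log\bar g_s(T_sx)$. By (F4) with a linear test function, the entropy of a law relative to $\mathcal N_a$ is at least the squared distance from its mean to $a$, divided by $4h$. Hence
$$hJ_s\le H_{s+1}-H_s.\tag{14}$$

**(a)** If $s+1<t$, then $g_{s+1}$ is Lipschitz. Differentiating the Gaussian convolution gives
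$$\nabla\log\bar g_s(T_sx_s)=\mathbb E_Q[\nabla\log g_{s+1}(x_{s+1})\mid x_s].$$
Since $g_{s+1}=\bar g_{s+1}\circ T_{s+1}$, Jensen's inequality yields $J_s\le(1+h\kappa)^2J_{s+1}$. As $h\kappa(N_1-1)\le1$, it follows that $J_s\le e^2J_{s+i}$ for $0\le i<N$. Summing (14) over these $i$ proves (a).

**(b)** The LSI gives
$$H_s\le\tfrac12\Gamma_0^2(1+h\kappa)^2J_s\le\tfrac92\Gamma_0^2J_s.$$
By (14), $H_{s+1}\ge(1+2h/(9\Gamma_0^2))H_s\ge e^{h/(9\Gamma_0^2)}H_s$.

**(c)** Take $s'=s+N_2$. Joint convexity of relative entropy, followed by (5) and (13), gives
$$H_{s'}\le\iint\mathrm{KL}(\nu_x\|P_{\tilde x})\,Q_s(dx)\,\mu_s(d\tilde x)\le\alpha(H_{s'}-H_s+D)+\frac{\mathbb E_Q\|x_s\|^2+4D'}{16}.$$
By (F4), $\mathbb E_Q\|x_s\|^2\le8H_s+4D'\le8H_{s'}+4D'$. Therefore
$$\tfrac12H_{s'}\le\alpha(H_{s'}-H_s)+2\alpha D',$$
which rearranges to (c). ∎

## D Proof of Theorem 3.2

We use the rescaled units and the convex family $\mathcal V$ of Lemma 3.5. Fix $t\ge1$, since $t=0$ is trivial. All chains start from $\mu_0$, so all their marginals are settled. By Proposition 3.7, the marginals satisfy $\mathrm{LSI}(\Gamma_0)$ from time $N_2$ onwards.

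For a drift sequence $v$, write $\mu^v$ for the law of $x_t$. We may assume that $S$ and $\widehat S$ differ in entry $n$.

### D.1 Changing one mini-batch

Replacing one sample in a mini-batch changes the drift by a field $\Delta$ with
$$\|\Delta(x)\|\le2\kappa(\|x\|+\sqrt D)/k.\tag{15}$$
For $j\ge1$, define
$$w_j=\frac{C\kappa h}k\max\Big\{\kappa,\frac1{hj}\Big\}^{1/2}e^{-hj/(18\Gamma_0^2)}.$$
Using $h\kappa\le1$, and comparing the sum with an integral, we get
$$\max_jw_j\le\frac{C\kappa\sqrt h}k,\qquad\sum_{j=1}^tw_j\le\frac\Gamma k\min\{1,\sqrt{ht}\}.\tag{16}$$

**Lemma D.1.** *Suppose two sequences in $\mathcal V$ differ only at step $s<t$, by a field satisfying (15). Let $v^a$, $a\in[0,1]$, be their linear interpolation. For $A$ of positive Lebesgue measure, put $\ell_a=\log(1/\mu^{v^a}(A))$. Then*
$$|d\ell_a/da|\le w_{t-s}(\ell_a+D).$$

*Proof.* Use the notation of Lemma 3.8 for the sequence $v^a$. Neither $\mu_s$ nor $\bar g_s$ depends on $a$, and
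$$\mu^{v^a}(A)=\int\bar g_s\big(x+hv_s^0(x)+ah\Delta(x)\big)\,\mu_s(dx).$$
Differentiation and the Cauchy–Schwarz inequality give
$$|d\ell_a/da|\le h\big(\mathbb E_Q\|\Delta(x_s)\|^2\big)^{1/2}J_s^{1/2}.$$
By (15) and (F4), $\mathbb E_Q\|\Delta(x_s)\|^2\le C\kappa^2(\ell_a+D)/k^2$.

Let $N=\min\{N_1,t-s\}$. Lemma 3.8(b) applies to at least $t-s-2N_2$ of the steps between $s+N$ and $t$. Since $\Gamma_0^2\ge2hN_2$,
$$H_{s+N}\le2e^{-h(t-s)/(9\Gamma_0^2)}\ell_a.$$
Now apply Lemma 3.8(a), noting that $1/(hN)\le\max\{\kappa,1/(h(t-s))\}$. ∎

### D.2 Proof of the theorem

**(i)** Fix $z$ and let $\varphi=\beta(f(\cdot,z)-\min f(\cdot,z))$, viewed as a function of the rescaled variable. By dissipativity, a minimizer exists and has rescaled norm at most $\sqrt{\beta b}$. Smoothness then gives $0\le\varphi(x)\le\kappa(\|x\|^2+D)$.

Along the interpolation in Lemma D.1, put $p_a(r)=\mu^{v^a}(\varphi>r)$. Since the laws are settled,
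$$p_a(r)\le\min\{1,e^{5D/8-r/(8\kappa)}\}.$$
The lemma gives
$$|\partial_ap_a(r)|\le w_{t-s}\,p_a(r)\Big(\log\frac1{p_a(r)}+D\Big)\le2Dw_{t-s}\sqrt{p_a(r)}.$$
Integrating over $r\ge0$ and $a\in[0,1]$, we find that the replacement changes $\mathbb E\varphi(x_t)$ by at most $C\kappa D^2w_{t-s}$.

Now fix the mini-batches and pass from $S$ to $\widehat S$ one step at a time. Only steps whose mini-batch contains $n$ contribute, and each step does so with probability $k/n$. Hence
$$\Big|\int\varphi\,d\mu-\int\varphi\,d\widehat\mu\Big|\le C\kappa D^2\,\frac kn\sum_{j=1}^tw_j.$$
Part (i) follows from (16) and Proposition 2.1.

**(ii)** Put $L=D+\log(1/\mu(A))$. Some mini-batch sequence gives $A$ probability at least $\mu(A)$. Comparing with it through Lemma 3.6, with $K=4D$, we obtain
$$D+\log(1/\mu^v(A))\le C\kappa L\quad\text{for every sequence }v\text{ in }\mathcal V.\tag{17}$$

If $k<n$, generate the mini-batch for step $s$ as follows. Draw a uniform $k$-subset of $[n-1]$ and an independent Bernoulli variable $\chi_s$ with mean $k/n$. If $\chi_s=1$, replace a uniformly chosen element by $n$. The result is a uniform $k$-subset of $[n]$. Let $v^\circ$ be the drift sequence before the replacements. If $k=n$, let $v^\circ$ be the full-batch sequence for $S$ and set $\chi_s=1$.

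In both cases $v^\circ$ is independent of $(\chi_s)$. Let $v$ be the actual drift sequence for either data set. Applying Lemma D.1 and (17) one step at a time gives
$$\Big|\log\frac{\mu^v(A)}{\mu^{v^\circ}(A)}\Big|\le Y:=C\kappa L\sum_{s<t}\chi_sw_{t-s}.$$
Let $p=\mathbb E\mu^{v^\circ}(A)$. By independence, both $\mu(A)$ and $\widehat\mu(A)$ lie between $p\,\mathbb Ee^{-Y}$ and $p\,\mathbb Ee^Y$. Since $\mathbb Ee^{-Y}\ge1/\mathbb Ee^Y$, (16) gives
$$\Big|\log\frac{\widehat\mu(A)}{\mu(A)}\Big|\le2\log\mathbb Ee^Y\le\frac{2k}n\sum_{j=1}^t\big(e^{C\kappa Lw_j}-1\big)\le\frac{\Gamma L}ne^{\theta L}.$$
Because $h\le1/(4\kappa^2)$, we have $\theta\le C\kappa$. The factor $De^{\theta D}$ can therefore be absorbed into $\Gamma$, which proves the inequality in (ii).

If $\mu(A)\ge\delta$, it gives $\mu(A)\le e^\varepsilon\widehat\mu(A)$. Hence $\mu(A)\le e^\varepsilon\widehat\mu(A)+\delta$ for all $A$, which is the privacy claim.

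**(iii)** Both laws have positive densities, so $Z=\log(d\widehat\mu/d\mu)$ is well defined. For $\theta\le\frac14$, the bound in (ii) is at most $\Gamma\mu(A)^{-1/3}/n$. Applying it to $\{Z>r\}$ and $\{Z<-r\}$ gives
$$\mu(|Z|>r)\le2\Big(\frac\Gamma{nr}\Big)^3.$$
Thus $\int Z^2d\mu\le\Gamma/n^2$. By symmetry, the same holds under $\widehat\mu$. Since $Z(e^Z-1)\le Z^2(1+e^Z)$,
$$\mathrm{KL}(\widehat\mu\|\mu)+\mathrm{KL}(\mu\|\widehat\mu)=\int Z(e^Z-1)\,d\mu\le\frac\Gamma{n^2}.$$

If $t\ge N_2$ or $\mu_0=\delta_0$, Proposition 3.7 shows that $\mu$ satisfies $\mathrm{Iso}(\Gamma_0)$. Then (F3) gives $W_2(\widehat\mu,\mu)\le\Gamma/n$. Returning to the original units completes the proof. ∎
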